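# EXACT SUPREMUM-SUM SUBDIFFERENTIAL CALCULUS ON A SINGLE SECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the subdifferential of $f+g$ on a separated locally convex space, where $g$ is convex and $f$ is the supremum of an arbitrary family of convex functions. We assume only an inequality between lower semicontinuous envelopes, weaker than the closure condition of Correa, Hantoute, and López. On the subspace parallel to the affine hull of the common domain, every subgradient then splits exactly into three linear, possibly discontinuous, functionals: a barycenter of limits of approximate subgradients of the almost active functions, a normal to the domain of $f$, and an exact subgradient of $g$. The intersection over finite-dimensional subspaces, the closure of the sum, and the augmentation of $g$ all disappear. We also give a necessary and sufficient condition for the formula to hold at a given point. For lower semicontinuous data on a separable Fréchet space, the formula holds at each point on one continuously embedded Hilbert space, with continuous terms and norm limits of sequences. Among Banach spaces, this property characterizes separability.

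**Key words.** supremum and sum of convex functions, approximate subdifferentials, exact calculus rules, barycenters, separability

**AMS subject classifications.** 46N10, 52A41, 90C25

## 1. Introduction

Throughout, $X$ is a real separated locally convex space, and $g$ and $f_t$, $t\in T\neq\emptyset$, are proper convex functions from $X$ to $\mathbb R\cup\{+\infty\}$. A bar denotes the lower semicontinuous (lsc) envelope, and
$$f:=\sup_{t\in T}f_t,\qquad \tilde f:=\sup_{t\in T}\overline{f_t},\qquad D:=\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset .$$
For $x\in D$ and $\varepsilon>0$ we put
$$T_\varepsilon(x):=\{t\in T\mid f_t(x)\ge f(x)-\varepsilon\},\qquad S_\varepsilon(x):=\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon f_t(x),$$
and $\mathcal F(x)$ is the family of finite-dimensional subspaces containing $x$. Correa, Hantoute, and López [6, Theorem 4] proved that
$$\partial(f+g)(x)=\bigcap_{\varepsilon>0,\ L\in\mathcal F(x)}\overline{\operatorname{co}}\,\big\{S_\varepsilon(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)\big\},\tag{1}$$
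provided that
$$\overline{f+g}=\tilde f+g\quad\text{on }D.\tag{2}$$

Our aim is to replace this infinite family of approximate relations by one exact relation. Let $Y:=\operatorname{span}(D-D)$. Our first main result, Theorem 4, gives
$$\partial(f+g)(x)=\big\{x^*\in X^*\ \big|\ x^*|_Y\in\operatorname{bar}\Lambda(x)+N^Y_{\operatorname{dom}f}(x)+\partial^Yg(x)\big\}\tag{3}$$
for every $x\in D$, provided that
$$\overline{f+g}\le\tilde f+g\quad\text{on }D.\tag{4}$$
Here $\Lambda(x)$ is the compact set of pointwise limits, along feasible directions, of elements of $S_\varepsilon(x)$ as $\varepsilon\downarrow0$, and $\operatorname{bar}\Lambda(x)$ consists of the barycenters of probability measures on it. The superscript $Y$ means that normals and subgradients are linear functionals on $Y$.

In (1) the multipliers depend on $L$, on $\varepsilon$, and on the accuracy of the approximation, and $g$ is coupled with $\operatorname{dom}f$. In (3) one triple of multipliers serves all directions, and the three terms are separate. Formula (3) implies (1). Condition (4) holds for every $g$ when the $f_t$ are lsc, whereas (2) then requires $f+g$ to be lsc at each point of $D$. The price is that the multipliers may be discontinuous for the topology of $X$. This cannot be avoided, even for lsc functions on $\ell_2$ (Example 9).

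Our second main result recovers continuity on a smaller space. If $X$ is a separable Fréchet space and the data are lsc, then $Y$ can be replaced by a Hilbert space continuously embedded in $X$, with continuous multipliers and norm limits of sequences (Theorem 5). In every nonseparable Banach space there are lsc data for which no Hilbert space, and no reflexive space, has this property (Theorem 6).

For the supremum alone, (1) goes back to Hantoute, López, and Zălinescu [13]; see also [16]. When $f$ is finite and continuous somewhere, one has the exact rule
$$\partial f(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,S_\varepsilon(x)+N_{\operatorname{dom}f}(x)$$
(see [13] and [9, section 3]). Related rules under continuity assumptions appear in [7, 8], and integral representations are classical for compactly indexed continuous families [14]. The compactification method of [9] gives exact subdifferentials of limit functions for any index set, but its general formula keeps the intersection over $L$. Caro and Hantoute [5] remove both $L$ and the normal cone by using weighted approximate subdifferentials of the nonactive functions. Their formula is an intersection of closed convex hulls and does not provide an exact decomposition. For approximate subdifferentials of suprema, see [17].

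For the sum, [6, Theorem 5] is exact on each finite-dimensional section. The intersection over $L$ is removed there, and in [6, Corollary 8], under relative interior and continuity assumptions. In $\mathbb R^n$, Scott [18] obtains an exact sum rule without qualification by restricting both functions to one flat.

We borrow several ideas. Multipliers in algebraic duals, controlled by gauges of level sets, are used by Léonard [15], and compactifying the data is the method of [9]. Lemma 3 is a minimax argument in the manner of Fan [11]. The series defining the point $z$ in Theorem 5 is the usual device for producing generalized interior points [3, 10].

Section 2 fixes the notation and recalls two known facts. Section 3 contains the main theorems. Section 4 gives a variant that needs no closure condition, bounds for the multipliers, and an example.

## 2. Preliminaries

The dual $X^*$ carries the weak\* topology, and $\theta$ denotes any zero vector. We write $\delta_A$ and $\sigma_A$ for the indicator and support functions of a set $A$, $N_A(x)$ for its normal cone, and $h:=f+g$. For a convex function $\varphi$ finite at $x$,
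$$\partial_\varepsilon\varphi(x):=\{\xi\in X^*\mid\langle\xi,y-x\rangle\le\varphi(y)-\varphi(x)+\varepsilon\ \text{ for all }y\in X\},\qquad\partial\varphi:=\partial_0\varphi .$$
If $Z$ is a linear subspace of $X$, with algebraic dual $Z^\#$, then
$$\partial^Z\varphi(x):=\{v\in Z^\#\mid v(d)\le\varphi(x+d)-\varphi(x)\ \text{ for all }d\in Z\},\qquad N^Z_A(x):=\partial^Z\delta_A(x).$$
The space $Y^\#$ carries the topology of pointwise convergence on $Y$.

Fix $x\in D$. The sets $S_\varepsilon(x)$ shrink as $\varepsilon\downarrow 0$. If $\xi\in S_\varepsilon(x)$, then $f(x)-2\varepsilon+\langle\xi,\cdot-x\rangle$ is a continuous affine minorant of some $f_t$. Hence
$$\langle\xi,y-x\rangle\le\tilde f(y)-f(x)+2\varepsilon\le f(y)-f(x)+2\varepsilon\quad\text{for all }y\in X.\tag{5}$$

The convex cone $K:=\mathbb R_+(D-x)$ satisfies $Y=K-K$. Consider the compact product space $[-\infty,+\infty]^K$. We call a compact subset $W$ of it *admissible* if every $w\in W$ is the pointwise limit on $K$ of a net in $X^*$ and satisfies
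$$w(y-x)\le f(y)-f(x)\quad\text{for all }y\in D.\tag{6}$$
Such a $w$ is positively homogeneous. It therefore never takes the value $+\infty$, and so it is additive.

We denote by $\operatorname{bar}W$ the set of $u\in Y^\#$ for which there is a Radon probability measure $\mu$ on $W$ with
$$u(d)=\int_Ww(d)\,d\mu(w)\quad\text{for all }d\in K.$$
In particular, these integrals are required to be finite. By (5), the set
$$\Lambda(x):=\bigcap_{\varepsilon>0}\operatorname{cl}\big(S_\varepsilon(x)|_K\big)$$
is admissible, the closures being taken in the product space.

Now let $Z$ be a Banach space continuously embedded in $X$. We denote by $\Lambda_Z(x)\subset Z^*$ the set of norm limits of sequences $\xi_k|_Z$, where $\xi_k\in S_{\varepsilon_k}(x)$ and $\varepsilon_k\to0$. This set is norm closed. Let $\operatorname{bar}\Lambda_Z(x)$ be the set of Bochner integrals $\int\omega\,d\nu(\omega)$, where $\nu$ is a Radon probability measure on $\Lambda_Z(x)$ with $\int\|\omega\|\,d\nu<\infty$. By (5),
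$$\operatorname{bar}\Lambda_Z(x)+N^Z_{\operatorname{dom}f}(x)\subset\partial^Zf(x).\tag{7}$$
We call $Z$ an *exact section at $x$* if
$$\partial h(x)=\big\{x^*\in X^*\ \big|\ x^*|_Z\in\operatorname{bar}\Lambda_Z(x)+\big(N^Z_{\operatorname{dom}f}(x)\cap Z^*\big)+\big(\partial^Zg(x)\cap Z^*\big)\big\}.\tag{8}$$

We shall use two known results. The first is the algebraic form of the classical sum rule, whose core condition holds automatically on $Y$.

**PROPOSITION 1.** *Let $\varphi,\psi$ be proper convex functions with $\operatorname{dom}\varphi\cap\operatorname{dom}\psi=D$. Then $\partial^Y(\varphi+\psi)(x)=\partial^Y\varphi(x)+\partial^Y\psi(x)$ for all $x\in D$.*

*Proof.* Only "$\subset$" needs proof. We may assume that $x=\theta$, that $\varphi(\theta)=\psi(\theta)=0$, and that the given subgradient is zero, so that $\varphi+\psi\ge0$ on $Y$. The function
$$p(y):=\inf_{d\in Y}\{\varphi(d+y)+\psi(d)\},\qquad y\in Y,$$
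is convex, vanishes at $\theta$, and is less than $+\infty$ on $D-D$, which is absorbing in $Y$. Its directional derivative at $\theta$ is therefore finite and sublinear, and the Hahn–Banach theorem gives a linear $\ell\le p$. Taking $d=\theta$ yields $\ell\le\varphi$, and taking $y=-d$ yields $-\ell\le\psi$. $\square$

**PROPOSITION 2** (see [1, 12]). *A Banach space that is the closed linear span of a weakly compact set has a Markushevich basis, that is, a biorthogonal system $(e_i,e_i^*)_{i\in I}$ such that the $e_i$ span a dense subspace and the $e_i^*$ separate points.*

## 3. Main results

The following lemma turns a separate multiplier for each direction into one multiplier for all directions.

**LEMMA 3.** *Let $x\in D$ and $x^*\in X^*$, let $W$ be admissible, and put*
$$\alpha(d):=\langle x^*,d\rangle-g(x+d)+g(x),\qquad d\in D-x.$$
*If for each $d\in D-x$ some $w\in W$ satisfies $w(d)\ge\alpha(d)$, then*
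$$x^*|_Y\in\operatorname{bar}W+N^Y_{\operatorname{dom}f}(x)+\partial^Yg(x).\tag{9}$$
*Moreover, (9) always implies $x^*\in\partial h(x)$.*

*Proof.* The last assertion follows from (6). To prove the first, note that the Radon probability measures on $W$ form a weak\*-compact set. For $d\in D-x$, the map
$$\mu\mapsto\int w(d)\,d\mu=\inf_{k\in\mathbb N}\int\max\{w(d),-k\}\,d\mu$$
is upper semicontinuous on this set. Hence the sets
$$M(d,\eta):=\Big\{\mu\ \Big|\ \int w(d)\,d\mu\ge\alpha(d)-\eta\Big\},\qquad d\in D-x,\ \eta>0,$$
are compact. We show that they have the finite intersection property.

Fix $d_1,\dots,d_m\in D-x$ and $\eta>0$. Let $C\subset\mathbb R^m$ be the convex hull of the vectors $(w(d_i)-\alpha(d_i))_{i\le m}$, where $w$ ranges over the elements of $W$ that are finite at every $d_i$. Take positive $\lambda_1,\dots,\lambda_m$ with sum one, and apply the hypothesis to $d:=\sum_i\lambda_id_i$. Since $\alpha$ is concave, some $w\in W$ satisfies
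$$\sum_i\lambda_iw(d_i)=w(d)\ge\alpha(d)\ge\sum_i\lambda_i\alpha(d_i).$$
This $w$ is finite at every $d_i$. So $C\ne\emptyset$, and $\sigma_C(\lambda)\ge0$ whenever all $\lambda_i>0$.

Write $\mathbf 1:=(1,\dots,1)$. By (6), $\sigma_C(\mathbf 1)<\infty$. For $\lambda\in\mathbb R^m_+$ and $s>0$ we have $0\le\sigma_C(\lambda+s\mathbf 1)\le\sigma_C(\lambda)+s\sigma_C(\mathbf 1)$, and therefore $\sigma_C\ge0$ on $\mathbb R^m_+$. If $C$ were disjoint from $(-\eta,+\infty)^m$, separation would give a nonzero $\lambda\in\mathbb R^m_+$ with $\sigma_C(\lambda)\le-\eta\sum_i\lambda_i<0$. Thus $C$ meets that set, and some finitely supported measure lies in every $M(d_i,\eta)$.

Let $\mu$ belong to all the sets $M(d,\eta)$. The function $u(d):=\int w(d)\,d\mu$ satisfies
$$\alpha(d)\le u(d)\le f(x+d)-f(x)\quad\text{for all }d\in D-x.$$
It is therefore finite, additive, and positively homogeneous on $K$, and it extends to an element $u\in\operatorname{bar}W$. The left-hand inequality says that $x^*|_Y-u\in\partial^Y(g+\delta_{\operatorname{dom}f})(x)$. Proposition 1 now gives (9). $\square$

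The equivalences in our first theorem need no hypothesis beyond convexity.

**THEOREM 4.** *Let $f_t$, $t\in T$, and $g$ be proper convex functions on $X$. For $x\in D$ and $x^*\in X^*$ the following are equivalent:*

(a) $h(x)+\langle x^*,y-x\rangle\le\tilde f(y)+g(y)$ *for all* $y\in D$;

(b) $x^*|_Y\in\operatorname{bar}\Lambda(x)+N^Y_{\operatorname{dom}f}(x)+\partial^Yg(x)$;

(c) $x^*|_Y\in\big(\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,(S_\varepsilon(x)|_Y)\big)+N^Y_{\operatorname{dom}f}(x)+\partial^Yg(x)$;

(d) $x^*$ *belongs to the right-hand side of* (1).

*Consequently, each of (1) and (3) holds at $x$ if and only if every $x^*\in\partial(f+g)(x)$ satisfies* (a). *Under (4), both hold at every $x\in D$.*

*Proof.* *Step 1: (a) implies (b).* In this step we normalize so that $x=\theta$ and $f(\theta)=g(\theta)=0$. Fix $d\in D$ and put $\alpha:=\langle x^*,d\rangle-g(d)$. By (a), $\alpha\le f(d)$.

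Let $0<s\le1/2$. By (a) and the convexity of $g$, we have $\tilde f(sd)\ge s\alpha$. Choose $t$ with $\overline{f_t}(sd)>s\alpha-s^2$. The lsc convex function $\overline{f_t}$ is finite at $sd$, so it is proper and is the supremum of its continuous affine minorants. Thus there are $\xi\in X^*$ and $c\in\mathbb R$ with
$$\xi-c\le f_t,\qquad s\langle\xi,d\rangle-c>s\alpha-s^2 .$$
Evaluating the first inequality at $\theta$ gives $-c\le f_t(\theta)\le0$. Hence $c\ge0$ and $\langle\xi,d\rangle>\alpha-s$. Evaluating it at $d$ gives $\langle\xi,d\rangle\le f(d)+c$. Hence $c<s(f(d)+c-\alpha+s)$, and
$$c\le\varepsilon_s:=2s\,(f(d)-\alpha+1).$$
It follows that $t\in T_{\varepsilon_s}(\theta)$ and $\xi\le f_t-f_t(\theta)+\varepsilon_s$, so $\xi\in S_{\varepsilon_s}(\theta)$. Letting $s\downarrow0$, we have shown that
$$\text{for every }\varepsilon>0\text{ there is }\xi\in S_\varepsilon(x)\text{ with }\langle\xi,d\rangle\ge\alpha-\varepsilon.\tag{10}$$
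The compact sets $\{w\in\operatorname{cl}(S_\varepsilon(x)|_K)\mid w(d)\ge\alpha-\varepsilon\}$ are thus nonempty and nested. A common point $w$ belongs to $\Lambda(x)$ and satisfies $w(d)\ge\alpha$. Lemma 3 yields (b).

*Step 2: (b) implies (c).* Let $u$ be the barycenter of a measure $\mu$ on $\Lambda(x)$. Take $\varepsilon>0$ and $d=d_1-d_2\in Y$, with $d_1,d_2\in K$. Almost every $w$ is finite at $d_1$ and $d_2$. Such a $w$, being a pointwise limit of elements of $S_\varepsilon(x)$, satisfies
$$w(d_1)-w(d_2)\le\sigma_{S_\varepsilon(x)}(d).$$
Integration gives $u\le\sigma_{S_\varepsilon(x)}$ on $Y$. By separation in $Y^\#$, $u\in\overline{\operatorname{co}}\,(S_\varepsilon(x)|_Y)$.

*Step 3: (c) implies (d).* Write $x^*|_Y=u+n+v$ as in (c), and fix $\varepsilon>0$ and $L\in\mathcal F(x)$. The space $M:=L\cap Y$ is finite-dimensional, so $(n+v)|_M$ has an extension $y^*\in X^*$. Since $(L\cap D)-x\subset M$,
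$$y^*+M^\perp\subset\partial(g+\delta_{L\cap\operatorname{dom}f})(x).$$
By (c), $S_\varepsilon(x)\neq\emptyset$. The support function of $S_\varepsilon(x)+y^*+M^\perp$ equals $+\infty$ outside $M$, and on $M$ it majorizes $u+n+v=x^*$. So $x^*$ belongs to the closed convex hull of this set, and (d) follows.

*Step 4: (d) implies (a).* Given $y\in D$, choose $L\in\mathcal F(x)$ containing $y$. By (5), every $\zeta\in S_\varepsilon(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)$ satisfies
$$\langle\zeta,y-x\rangle\le\tilde f(y)+g(y)-h(x)+2\varepsilon.$$
This inequality passes to the closed convex hull, and hence to $x^*$. Letting $\varepsilon\downarrow0$ gives (a).

Finally, (a) implies $x^*\in\partial h(x)$ because $\tilde f\le f$. Conversely, if $x^*\in\partial h(x)$, then $h(x)+\langle x^*,\cdot-x\rangle\le\overline h$, so (4) implies (a). $\square$

*Remark 1.* If $X$ is Banach and $h$ is lsc, then $h$ is the supremum of the functions $h(x)+\langle x^*,\cdot-x\rangle$ with $x\in D$ and $x^*\in\partial h(x)$ [4]. In that case (4) is also necessary for (1), or (3), to hold at every point of $D$.

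We now replace $Y$ by a Hilbert space.

**THEOREM 5.** *Let $X$ be a separable Fréchet space, and let $f_t$, $t\in T$, and $g$ be proper, convex, and lsc. There are a point $z\in D$ and a separable Hilbert space $H\subset Y$, continuously embedded in $X$ and depending only on $f$ and $g$, with the following property. For every $x\in D$, the Hilbert space $Z:=H+\mathbb R(z-x)$ is an exact section at $x$.*

*Proof.* *Step 1: construction of $H$.* Since $X\times\mathbb R$ is separable and metrizable, there are $y_k\in D$, $k\ge1$, such that the points $(y_k,h(y_k))$ are dense in the graph of $h|_D$. Let $(p_k)$ be an increasing sequence of seminorms defining the topology of $X$. Choose $\lambda_k>0$ with
$$\sum_k\lambda_k=1,\qquad\sum_k\lambda_k\big(p_k(y_k)+|f(y_k)|+|g(y_k)|\big)<\infty .$$
Put $z:=\sum_k\lambda_ky_k$ and $b_k:=\lambda_k(y_k-z)$. The series converges absolutely, and $b_k\to\theta$.

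Each point $z\pm b_k$ has the form $\sum_j\beta_jy_j$ with $\sum_j\beta_j=1$ and $0\le\beta_j\le2\lambda_j$. Convexity and lower semicontinuity, applied to the normalized partial sums, show that $f$ and $g$ are at most
$$m:=2\sum_j\lambda_j\big(|f(y_j)|+|g(y_j)|\big)$$
at these points.

Define a continuous operator $J:\ell_2\to X$ by $Ja:=\sum_k2^{-k}a_kb_k$. Give $H:=J(\ell_2)$ the norm of $\ell_2/\ker J$, and let $B_H$ be its closed unit ball. Since $z+B_H\subset\overline{\operatorname{co}}\{z\pm b_k\mid k\ge1\}$,
$$f\le m\quad\text{and}\quad g\le m\quad\text{on }z+B_H.\tag{11}$$
In particular, $z\in D$ and $H\subset Y$.

Fix $x\in D$ and put $d_0:=z-x$. Give $Z$ the quotient Hilbert norm induced by the map $(a,s)\mapsto Ja+sd_0$ on $\ell_2\times\mathbb R$. A linear functional $\omega$ on $Z$ is continuous exactly when it is bounded on $B_H$, and then
$$\|\omega\|^2=\omega(d_0)^2+\sum_k4^{-k}\omega(b_k)^2.\tag{12}$$
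The set $d_0+B_H$ is contained in $D-x$ and spans $Z$.

*Step 2: compactness.* Put $c:=m-f(x)+2$. By (5) and (11), every $\xi\in S_1(x)$ satisfies $\langle\xi,d_0\pm b_k\rangle\le c$. Hence
$$|\langle\xi,b_k\rangle|\le c-\langle\xi,d_0\rangle\ \text{ for all }k,\qquad\big\|\xi|_Z\big\|\le|c|+2|\langle\xi,d_0\rangle|.\tag{13}$$
For $j\in\mathbb N$, let $Q_j$ be the norm closure in $Z^*$ of $\{\xi|_Z\mid\xi\in S_1(x),\ \langle\xi,d_0\rangle>-j\}$. By (12) and (13), $Q_j$ is isometric to a closed subset of the product of a compact interval and a multiple of the Hilbert cube. So $Q_j$ is compact.

*Step 3: the inclusion "$\subset$" in (8).* Let $x^*\in\partial h(x)$. Condition (4) holds, so Theorem 4 gives $x^*|_Y=u+n+v$, where $u$ is the barycenter of a measure $\mu$ on $\Lambda(x)$. The sets $W_j:=\{w\in\Lambda(x)\mid w(d_0)>-j\}$ are open in $\Lambda(x)$. Their union has full measure, because $w(d_0)$ is integrable.

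Take $w\in W_j$ and a net $\xi_i\in S_{\varepsilon_i}(x)$, with $\varepsilon_i\to0$, that converges to $w$ on $K$. Eventually $\xi_i|_Z\in Q_j$. So a subnet converges in norm to some $\pi(w)\in Q_j\cap\Lambda_Z(x)$. This functional agrees with $w$ on $d_0+B_H$, which determines it uniquely.

On the compact set $Q_j$, the norm topology coincides with the coarser Hausdorff topology of pointwise convergence on $d_0+B_H$. Thus $\pi$ is continuous on each $W_j$, and hence on their union. By (13), $\|\pi(w)\|\le|c|+2|w(d_0)|$.

The image $\nu$ of $\mu$ under $\pi$ is therefore a Borel probability measure on the Polish space $\Lambda_Z(x)$, hence Radon, and $\int\|\omega\|\,d\nu<\infty$. Its barycenter agrees with $u$ on $d_0+B_H$, and so on $Z$. Finally, (11) gives $n\le0$ and $v\le m-g(x)$ on $d_0+B_H$. Hence $n|_Z$ and $v|_Z$ are continuous.

*Step 4: the inclusion "$\supset$" in (8).* Let $x^*$ belong to the right-hand side. Since $y_k-x=\lambda_k^{-1}b_k+d_0\in Z$, relation (7) gives
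$$\langle x^*,y_k-x\rangle\le h(y_k)-h(x)\quad\text{for all }k.$$
By the choice of the $y_k$, this inequality extends to every point of $D$. $\square$

Separability cannot be omitted, even if the section is only required to be reflexive and need not lie in $Y$.

**THEOREM 6.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is separable;*

(ii) *for all proper lsc convex $f_t$, $t\in T$, and $g$, and every $x\in D$, some Hilbert space is an exact section at $x$;*

(iii) *for all such data and every $x\in D$, some reflexive Banach space is an exact section at $x$.*

*Proof.* Theorem 5 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and suppose that $X$ is nonseparable. We take $T$ to be a singleton and $x=\theta$. Since $N^Z_{\operatorname{dom}f}(\theta)\cap Z^*$ is a convex cone, (8) shows that, for any exact section $Z$,
$$\theta\in\partial h(\theta)\quad\Longrightarrow\quad N_{Z\cap\operatorname{dom}f}(\theta)\subset\partial h(\theta).\tag{14}$$

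*Step 1: the data.* For $f=g=0$, (14) says that an exact section is dense in $X$. The unit ball of a reflexive section is weakly compact in $X$, so Proposition 2 provides a Markushevich basis $(e_i,e_i^*)_{i\in I}$. The set $I$ is uncountable, and we may write $I=\{0\}\cup(\Gamma\times\{1,2,3\})$ with $\Gamma$ uncountable. Put $y_i:=\langle e_i^*,y\rangle$ and $\|y\|_1:=\sum_{i\in I}|y_i|$.

Consider the compact convex set
$$A:=\operatorname{co}\big(\{(0,0,0)\}\cup\{(s,s^2,1)\mid0\le s\le1\}\big)\subset[0,1]^3 .$$
For each $s$, the linear function $a\mapsto a_2-2sa_1+s^2a_3$ is nonnegative on $A$. Consequently,
$$s>0\ \text{ and }\ (s,s^2,r)\in A\quad\Longrightarrow\quad r=1.\tag{15}$$
Let $C:=\{y\in X\mid\sum_{i\ne0}|y_i|\le y_0\}$, and define
$$f(y):=\delta_C(y)+\sum_{\gamma\in\Gamma}\sigma_A(y_{\gamma1},y_{\gamma2},y_{\gamma3}),\qquad g(y):=\sum_{\gamma\in\Gamma}|y_{\gamma3}|.$$
These functions are nonnegative, sublinear, and lsc, and they vanish at $\theta$. We have $D=\operatorname{dom}f=C$ and $Y=\{y\mid\|y\|_1<\infty\}$. In the normed space $(Y,\|\cdot\|_1)$, the $e_i$ span a dense subspace, $C$ is the closure of its interior, and $f|_C$ and $g|_Y$ are Lipschitz.

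Let $Z$ be a reflexive exact section at $\theta$ for these data.

*Step 2: $Z\cap Y$ is dense in $(Y,\|\cdot\|_1)$.* By (14), the cone $N_{Z\cap C}(\theta)$ lies in $\partial h(\theta)$. As $h$ is finite on $C$, the elements of this cone are nonpositive on $C$. By separation, $Z\cap C$ is dense in $C$ for the norm of $X$.

Given $i\neq0$, take $y^k\in Z\cap C$ converging in $X$ to $e_0\pm e_i$. Then $y_0^k\to1$, $y_i^k\to\pm1$, and
$$\sum_{j\ne0,i}|y_j^k|\le y_0^k-|y_i^k|\to0 .$$
So the convergence also holds for $\|\cdot\|_1$. The closure of $Z\cap Y$ therefore contains every $e_i$, which proves the claim. It follows that $Z\cap C$ is $\|\cdot\|_1$-dense in $C$.

*Step 3: a subgradient that does not split.* For each $\gamma$ choose $z^\gamma\in Z\cap Y$ with $\|z^\gamma-e_{\gamma3}\|_1\le1/3$. Since $\Gamma$ is uncountable, some ball of $Z$ contains $z^\gamma$ for infinitely many $\gamma$. By reflexivity there are distinct $\gamma_k$ such that $z^{\gamma_k}\to z^\infty$ weakly in $Z$. Passing to the limit on finite sets of coordinates gives $\|z^\infty\|_1\le1/3$.

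Choose $s_k\in(0,1]$ so small that the series
$$x^*:=\sum_k\big(s_ke^*_{\gamma_k1}+s_k^2e^*_{\gamma_k2}\big)$$
converges in norm. Since $s_ka_1+s_k^2a_2\le\sigma_A(a)+|a_3|$ for all $a\in\mathbb R^3$, we have $x^*\in\partial h(\theta)$. By (7) and (8), there is $v\in Z^*$ with $v\le g$ and $x^*-v\le f$ on $Z$.

By Step 2, $v|_{Z\cap Y}$ extends to a linear functional $\hat v$ on $Y$ with $|\hat v|\le g\le\|\cdot\|_1$. The functional $x^*$ is also $\|\cdot\|_1$-continuous, so density gives $x^*-\hat v\le f$ on $C$. Note that $\hat v$ vanishes at $e_0$ and at all $e_{\gamma1}$ and $e_{\gamma2}$. Evaluating at the point $(|a_1|+|a_2|+|a_3|)e_0+\sum_{j=1}^3a_je_{\gamma_kj}$ of $C$, we get
$$s_ka_1+s_k^2a_2-\hat v(e_{\gamma_k3})\,a_3\le\sigma_A(a)\quad\text{for all }a\in\mathbb R^3 .$$
Thus $(s_k,s_k^2,-\hat v(e_{\gamma_k3}))\in A$, and (15) gives $\hat v(e_{\gamma_k3})=-1$. Hence $v(z^{\gamma_k})\le-2/3$ for all $k$, while $v(z^\infty)\ge-1/3$. This contradicts the weak continuity of $v$ on $Z$. $\square$

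## 4. Consequences and related results

Condition (4) can be discarded altogether if the limits are formed from restrictions of the $f_t$. For $x\in D$ put
$$S_{\varepsilon,L}(x):=\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon(f_t+\delta_{L\cap D})(x),\qquad\Lambda^\flat(x):=\bigcap_{\varepsilon>0,\ L\in\mathcal F(x)}\operatorname{cl}\big(S_{\varepsilon,L}(x)|_K\big).$$
For $g=0$ these restrictions appear, section by section, in [9, Proposition 3]. Here $L$ enters only the definition of the limit set, and the decomposition is again a single exact one.

**COROLLARY 7.** *For arbitrary proper convex $f_t$, $t\in T$, and $g$, and every $x\in D$,*
$$\partial(f+g)(x)=\big\{x^*\in X^*\ \big|\ x^*|_Y\in\operatorname{bar}\Lambda^\flat(x)+N^Y_{\operatorname{dom}f}(x)+\partial^Yg(x)\big\}.$$

*Proof.* If $y\in L\cap D$ and $\xi\in S_{\varepsilon,L}(x)$, then $\langle\xi,y-x\rangle\le f(y)-f(x)+2\varepsilon$. So $\Lambda^\flat(x)$ is admissible, and Lemma 3 gives "$\supset$".

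Let $x^*\in\partial h(x)$ and $d\in D-x$, and take $L\in\mathcal F(x)$ containing $d$. The functions $f_t+\delta_{L\cap D}$ have the same finite-dimensional domain, so they agree with their lsc envelopes on $\operatorname{ri}(L\cap D)$. Thus the inequality in Theorem 4(a), written for this family, holds on $\operatorname{ri}(L\cap D)$. Its right-hand side is convex, so the inequality extends along segments to all of $L\cap D$.

By (10), for every $\varepsilon>0$ some $\xi\in S_{\varepsilon,L}(x)$ satisfies $\langle\xi,d\rangle\ge\alpha(d)-\varepsilon$, with $\alpha$ as in Lemma 3. The sets $S_{\varepsilon,L}(x)$ shrink as $\varepsilon$ decreases and $L$ grows. Compactness then yields $w\in\Lambda^\flat(x)$ with $w(d)\ge\alpha(d)$, and Lemma 3 applies. $\square$

*Remark 2.* The inclusion for a fixed $L$ in [6, Theorem 4] also follows from our Theorem 4. Its hypothesis gives the equality in (2) on $\operatorname{ri}(L\cap D)$. The same segment argument then shows that, for $x\in L\cap D$, each $x^*\in\partial h(x)$ satisfies (a) with $g+\delta_L$ in place of $g$. Statement (d) gives the inclusion.

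In normed spaces the multipliers obey an explicit bound, with no separability assumption. The last part of the next result is of Attouch–Brézis type [2], and it applies to domains with empty interior.

**COROLLARY 8.** *Let $X$ be normed and let $x\in D$. Put*
$$B:=\{d\in X\mid\|d\|\le1,\ f(x+d)\le f(x)+1,\ g(x+d)\le g(x)+1\}.$$
*The gauge $q$ of $B-B$ is a norm on $Y$, and every decomposition $x^*|_Y=u+n+v$ as in Theorem* 4(b) *or* (c) *satisfies*
$$\max\{|u|,|n|,|v|\}\le(2+\|x^*\|)\,q\quad\text{on }Y.$$
*If $X$ is Banach, the data are lsc, and $\operatorname{aff}D$ is closed, then $u,n,v$ are continuous for the norm of $X$. If, moreover, $\operatorname{aff}D=X$, then*
$$\partial(f+g)(x)=\Big(\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,S_\varepsilon(x)\Big)+N_{\operatorname{dom}f}(x)+\partial g(x).$$

*Proof.* Since $K=\mathbb R_+B$, the bounded symmetric convex set $B-B$ is absorbing in $Y$. On $B$ we have $u\le1$, $n\le0$, $v\le1$, and $u+n+v\ge-\|x^*\|$. So each of the three functionals has oscillation at most $2+\|x^*\|$ on $B$, which is the stated bound.

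Under the additional assumptions, $Y$ is Banach and $B$ is closed. The multifunction with graph $\{(b,b-b')\mid b,b'\in B\}$ is closed and convex, and its range $B-B$ is absorbing in $Y$. By the Robinson–Ursescu theorem [19, section 1.3], this range is a neighborhood of $\theta$ in $Y$. Continuity follows, and Theorem 4(c) gives the last formula. $\square$

We end by showing that the multipliers in (3) cannot in general be taken in $X^*$.

**Example 9.** On $X=\ell_2$, with unit vectors $e_j$, let $T$ be a singleton and put
$$g(y):=\|y\|_1^2+\sup_{k\ge1}\Big(y_1+\dots+y_k-\frac1k\Big),\qquad f(y):=g(-y).$$
Both functions are convex and lsc, have domain $Y=\ell_1$, and vanish at $\theta$. Since $g(y)\ge\sum_jy_j$ on $\ell_1$, we have $f+g\ge0$, and so $\theta\in\partial(f+g)(\theta)$.

For each $j$, $g(se_j)=s+s^2$ when $|s|$ is small. Thus every $v\in\partial^Yg(\theta)$ satisfies $v(e_j)=1$ for all $j$, and no such $v$ is $\ell_2$-continuous. In particular, $\partial(g+\delta_{\operatorname{dom}f})(\theta)=\emptyset$, so (1) becomes false if $L$ is simply replaced by $X$.

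In (3), the subgradient $\theta$ is represented by $v(y)=\sum_jy_j$, $n=0$, and $u=-v$. Here $u\in\Lambda(\theta)$, since it is the pointwise limit on $\ell_1$ of the functionals $-(e_1+\dots+e_k)\in\partial_{1/k}f(\theta)$.

## REFERENCES

[1] D. Amir and J. Lindenstrauss, *The structure of weakly compact sets in Banach spaces*, Ann. of Math. (2), 88 (1968), pp. 35–46.

[2] H. Attouch and H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and Its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

[3] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Program., 57 (1992), pp. 15–48.

[4] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

[5] S. Caro and A. Hantoute, *Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions*, arXiv:2602.12821, 2026.

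[6] R. Correa, A. Hantoute, and M. A. López, *Towards supremum-sum subdifferential calculus free of qualification conditions*, SIAM J. Optim., 26 (2016), pp. 2219–2234.

[7] R. Correa, A. Hantoute, and M. A. López, *Valadier-like formulas for the supremum function I*, arXiv:1707.03782, 2017.

[8] R. Correa, A. Hantoute, and M. A. López, *Moreau–Rockafellar-type formulas for the subdifferential of the supremum function*, SIAM J. Optim., 29 (2019), pp. 1106–1130.

[9] R. Correa, A. Hantoute, and M. A. López, *Subdifferential of the supremum function: Moving back and forth between continuous and non-continuous settings*, arXiv:2004.01173, 2020.

[10] R. Díaz Millán and V. Roshchina, *Face relative interior of convex sets in topological vector spaces*, arXiv:2309.06699, 2023.

[11] K. Fan, *Minimax theorems*, Proc. Natl. Acad. Sci. USA, 39 (1953), pp. 42–47.

[12] P. Hájek, V. Montesinos Santalucía, J. Vanderwerff, and V. Zizler, *Biorthogonal Systems in Banach Spaces*, Springer, New York, 2008.

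[13] A. Hantoute, M. A. López, and C. Zălinescu, *Subdifferential calculus rules in convex analysis: A unifying approach via pointwise supremum functions*, SIAM J. Optim., 19 (2008), pp. 863–882.

[14] A. D. Ioffe and V. M. Tikhomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[15] C. Léonard, *Convex minimization problems with weak constraint qualifications*, arXiv:0710.1463, 2007.

[16] C. Li and K. F. Ng, *Subdifferential calculus rules for supremum functions in convex analysis*, SIAM J. Optim., 21 (2011), pp. 782–797.

[17] P. Pérez-Aros, *Formulae for the conjugate and the subdifferential of the supremum function*, arXiv:1712.09318, 2017.

[18] M. S. Scott, *Bilateral facial reduction: Qualification-free subdifferential calculus and exact duality*, arXiv:2510.12244, 2025.

[19] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
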